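# Optimal-Order Incomplete Cholesky Factorizations in Two and Three Dimensions, with an Application to the Stokes–Darcy Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an incomplete Cholesky factorization obtained by dropping small entries can be a preconditioner of optimal order. The setting is M-matrix discretizations of diffusion problems with bounded coefficient contrast, on rectangular grids with $N$ points and comparable side lengths. With a nested-grid ordering, row-sum compensation, and a sufficiently small drop tolerance that is divided by four at each level, the factor has $O(N)$ nonzeros and the preconditioned condition number is bounded. The factorization takes $O(N)$ operations in two dimensions and $O(N\log^7N)$ in three. Without compensation, any inverse-polynomial accuracy is reached in nearly linear time in these dimensions, even in a random ordering. For the Laplacian in dimension four or higher, no ordering or sparsity pattern achieves this without compensation. As an application, we solve the two-dimensional Marker-and-Cell Stokes–Darcy system with constant coefficients in $O(N)$ operations per digit of accuracy, uniformly in the physical parameters.

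**Keywords.** incomplete Cholesky factorization, drop tolerance, preconditioning, lower bounds, Stokes–Darcy equations, Marker-and-Cell

**AMS.** 65F08, 65F10, 65F50, 65N06

## 1 Introduction

Incomplete Cholesky (IC) factorization [20] is one of the most widely used preconditioners for discretized elliptic equations. It is also a common component of block preconditioners for coupled problems. For the Marker-and-Cell (MAC) discretization of the Stokes–Darcy equations, Greif and He [13] approximate the interface Schur complement by the trailing block of a threshold IC factor of the Darcy matrix. They trace the decline of their solver at small permeability to this approximation, and they suggest tightening the tolerance. This raises a question that goes beyond their application: can dropping small entries give a mesh-independent approximation at a cost proportional to the number of unknowns?

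The classical bounds are not mesh-independent. Modified incomplete Cholesky (MIC), which preserves row sums, reduces the condition number from $O(h^{-2})$ to $O(h^{-1})$ [14]. Recursive red-black orderings give about $O(h^{-0.31})$ for two-dimensional model problems [21]. Algebraic multilevel iterations [1] are optimal, but they use inner polynomial iterations in place of a single triangular factor. Van der Ploeg, Botta and Wubs [23] combined a nested-grid ordering, row-sum compensation and level-dependent tolerances, and they observed nearly mesh-independent convergence. We know of no proof of this observation. See [10] for a discussion of the available theory.

Factorizations with provably near-linear cost are known by other means. Those of [17, 19] apply to all symmetric diagonally dominant M-matrices, and [19] gives factors of linear size. They reweight the retained entries by sampling or sparsification. The work closest to ours is that of Schäfer, Sullivan and Owhadi [24], who reach accuracy $\varepsilon$ with $O(N\log^d(N/\varepsilon))$ nonzeros in dimension $d$. In the nodal basis, their theory requires an operator of order greater than $d$. For second-order problems with $d\ge2$ it requires a change to a multiresolution basis. Exact factorization by nested dissection [11] takes $O(N^{3/2})$ operations in two dimensions and $O(N^2)$ in three.

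For the Stokes–Darcy equations, parameter-robust preconditioners have been built with fractional operators [3] and without them [15]. Further preconditioners for the MAC scheme appear in [6, 12, 26].

In this work we analyze threshold dropping in the nodal basis, for grid M-matrices of bounded contrast. Our main result, Theorem 3.2, shows that the strategy of [23], with suitably small tolerances, gives linear fill and a bounded condition number in two and three dimensions. Theorem 3.1 shows that unmodified IC is accurate at nearly linear cost in these dimensions.

We complement these results with three lower bounds for unmodified IC, valid for every choice of dropped entries. For the Laplacian in any ordering, linear fill cannot improve on the order $h^{-2}$, and a bounded condition number cannot be reached at nearly linear cost when $d\ge4$. With the interface ordered last, as in [13], a mesh-independent approximation of the interface Schur complement requires at least $cN^{3/2}$ operations. Finally, we use three MIC factorizations to build a parameter-robust preconditioner of linear cost for the system of [13].

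Section 2 describes the matrices. Section 3 analyzes the factorizations, and Section 4 proves the lower bounds. The block preconditioner is treated in Section 5, and Section 6 concludes. All operation counts refer to exact arithmetic.

## 2 Governing equations and discretization

Inequalities $X\le Y$ between matrices are entrywise, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. A *Z-matrix* here is a symmetric matrix with nonpositive off-diagonal entries. We write $\|\cdot\|$ for the Euclidean norm, and $|x-y|$ for the maximum-norm distance between gridpoints. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $d,\chi,q$ introduced below.

### 2.1 Diffusion matrices

Let $d\ge2$ and $n\ge4$, and let
$$\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\},\qquad n/2\le n_i\le n,\qquad N=|\Omega|.$$
Let $\mathcal E(u)=u^TEu$ be the sum of $(u_x-u_y)^2$ over the edges of this grid. We write $\mathcal E_Q$ for the sum over the edges inside a box $Q$.

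A *diffusion matrix with contrast* $\chi\ge1$ is a positive definite Z-matrix $A$, indexed by $\Omega$, such that
$$A_{xy}=0\ \text{ if }|x-y|>1,\qquad \sum_{y\ne x}|A_{xy}|\le\chi,\qquad A\succeq E.$$
No upper bound is imposed on the diagonal. The class includes the nonsingular $(2d+1)$-point discretizations of $-\nabla\cdot(a\nabla)+a_0$, scaled by $h^2$, with $1\le a\le\chi/(2d)$ and $a_0\ge0$. The boundary conditions may be of Dirichlet, Neumann or Robin type.

Put $J=\lceil\log_2n\rceil$ and $\Omega_j=\Omega\cap2^j\mathbb Z^d$ for $0\le j\le J$. Then $|\Omega_j|\le CN2^{-jd}$ and $\Omega_J=\{0\}$. *Level* $j$ is the set $\Omega_j\setminus\Omega_{j+1}$. A *nested-grid ordering* lists the levels $0,\dots,J-1$ in turn, followed by the origin. The order within each level is arbitrary.

### 2.2 The Stokes–Darcy linear system

The free-flow region is a unit square lying above a porous unit square. The equations in the two regions are, respectively,
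$$-\nu\Delta\mathbf u+\nabla p=\mathbf f^s,\quad\nabla\cdot\mathbf u=0,\qquad\text{and}\qquad-\kappa\Delta\phi=f^d,$$
where $\mathbf u=(u,v)$. On the interface,
$$v=-\kappa\phi_y,\qquad p-\phi=2\nu v_y,\qquad u=\tfrac\nu\alpha(u_y+v_x).$$
The parameters $\nu,\kappa,\alpha$ are positive constants. Dirichlet conditions hold on the outer boundary.

We use the MAC scheme of [13, Section 3] with $h=1/n$, eliminating boundary ghost values by averaging. Number the rows of unknowns $j=0,\dots,n-1$, moving away from the interface. Thus $\phi_j,v_j,p_j\in\mathbb R^n$ and $u_j\in\mathbb R^{n-1}$, and $v_0$ lies on the interface. Set $u_n=v_n=0$. Let $\Pi$ be the coordinate projector onto row $0$ of an $n\times n$ array.

Let $\delta:\mathbb R^n\to\mathbb R^{n-1}$ be the forward difference matrix, and for $w\in\mathbb R^n$ let $\|w\|_*^2=\|\delta w\|^2+2w_1^2+2w_n^2$. Define
$$\gamma=\frac h{\sqrt{\nu\kappa}},\qquad\beta=\frac{2\nu}{2\nu+h\alpha}\in(0,1),$$
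and define the symmetric matrices $H,H_u,H_v$ by
$$\begin{aligned}
\phi^TH\phi&=\sum_{j=0}^{n-1}\|\phi_j\|_*^2+\sum_{j=1}^{n-1}\|\phi_j-\phi_{j-1}\|^2+2\|\phi_{n-1}\|^2,\\
u^TH_uu&=\sum_{j=0}^{n-1}\|\delta^Tu_j\|^2+\sum_{j=1}^{n-1}\|u_j-u_{j-1}\|^2+2\|u_{n-1}\|^2+2(1-\beta)\|u_0\|^2,\\
v^TH_vv&=\sum_{j=1}^{n-1}\|v_j\|_*^2+\sum_{j=0}^{n-1}\|v_{j+1}-v_j\|^2.
\end{aligned}$$
The negated divergence is $(B\mathbf u)_j=\delta^Tu_j-(v_{j+1}-v_j)$.

Take $\sqrt\kappa\,\phi$, $\sqrt\nu\,\mathbf u$ and $hp/\sqrt\nu$ as the unknowns, keeping the same names, and scale the equations accordingly. The normal force balance then has the left-hand side $2(v_0-v_1)+p_0-\gamma\phi_0$. We subtract from it the continuity equation for row $0$, which does not change the solution. The coefficient matrix becomes
$$\mathcal K=\begin{pmatrix}H&-G^T&0\\G&A_s&B^T\\0&B&0\end{pmatrix},\qquad G=\begin{pmatrix}0\\-\gamma\Pi\end{pmatrix},\tag{2.1}$$
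where
$$\mathbf u'^TA_s\mathbf u=u'^TH_uu+v'^TH_vv-\beta\,u_0'^T\delta v_0-u_0^T\delta v_0'.$$

The matrices $H$, $H_u$ and $H+\gamma\Pi$ are diffusion matrices with $\chi=4$, for all values of the parameters. Also $H_v\preceq H\preceq CH_v$, because $\|v_0\|_*\le\|v_1\|_*+C\|v_1-v_0\|$.

### 2.3 Properties of the matrices

Set $\varrho_j=j+1$ if $d=2$ and $\varrho_j=1$ if $d\ge3$. The *screening length* of level $j$ is
$$\ell_j=(2^{jd}\varrho_j)^{1/2}.$$
It satisfies $\ell_j\ge2^j$ and $2\ell_j\le\ell_{j+1}\le C\ell_j$. This length is familiar from homogenization in perforated domains [8]. Related inequalities for subsampled data appear in [7].

**Lemma 2.1.** *Let $0\le l\le j<J$. If $u$ vanishes on $\Omega_{j+1}$, then*
$$\sum_{x\in\Omega_l}u_x^2\le C2^{-ld}\ell_j^2\,\mathcal E(u).\tag{2.2}$$
*For every $u$ and every $r\ge\ell_l$,*
$$\sum_{x,y\in\Omega_l,\ |x-y|\le r}(u_x-u_y)^2\le C(r/2^l)^d\,2^{-ld}r^2\,\mathcal E(u).\tag{2.3}$$

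*Proof.* For $0\le k\le J$, partition $\Omega$ into boxes whose sides lie between $2^k/4$ and $2^{k+1}$, each containing between one and $2^d$ points of $\Omega_k$. We call these boxes $k$-cells.

In a grid cube of side $s$, the effective resistance between any two points is $O(\log 2s)$ for $d=2$ and $O(1)$ for $d\ge3$ [5]. By chaining overlapping cubes, the same holds in boxes of bounded aspect ratio. Hence
$$(u_x-u_y)^2\le C\varrho_k\,\mathcal E_Q(u)\qquad\text{for }x,y\text{ in a }k\text{-cell }Q.\tag{2.4}$$
Taking $k=j+1$ and $y\in\Omega_{j+1}$, and summing over $x$, proves (2.2) for $l=0$.

Taking $k=l$ and averaging over $y$ gives
$$u_x^2\le C2^{-ld}\Big(\ell_l^2\,\mathcal E_Q(u)+\sum_{y\in Q}u_y^2\Big).\tag{2.5}$$
Summing over $x\in\Omega_l$ and using the case $l=0$ proves (2.2) in general.

For (2.3), cover $\Omega$ by boxes $Q'$ that are unions of $l$-cells, have sides at most $Cr$, and have bounded overlap. Choose them so that any two points at distance at most $r$ lie in a common box. Let $\bar u$ be the mean of $u$ on $Q'$. By (2.5) and the Poincaré inequality on $Q'$,
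$$\sum_{x\in\Omega_l\cap Q'}(u_x-\bar u)^2\le C2^{-ld}r^2\,\mathcal E_{Q'}(u).$$
Each $Q'$ contains at most $C(r/2^l)^d$ points of $\Omega_l$, and (2.3) follows. ∎

**Lemma 2.2.** *Let $Y(\mathbf u)=u^TH_uu+v^TH_vv$. Then $|\mathbf u'^TA_s\mathbf u|\le3\,Y(\mathbf u')^{1/2}Y(\mathbf u)^{1/2}$. If $B\mathbf u=0$, then $\mathbf u^TA_s\mathbf u\ge c\,Y(\mathbf u)$, where $c$ is an absolute constant.*

*Proof.* Put $\zeta=u_0^T\delta v_0$. Summation by parts gives
$$\zeta=-\sum_{j=0}^{n-1}(\delta^Tu_j)^T(v_{j+1}-v_j)-\sum_{j=1}^{n-1}(u_j-u_{j-1})^T\delta v_j.$$
Thus $\zeta^2\le(u^TH_uu)(v^TH_vv)$, which proves the first claim.

Let $X=Y-2\zeta$ and $a^2=\sum_j\|\delta^Tu_j\|^2$. If $B\mathbf u=0$, completing squares gives
$$X\ge\sum_j\|\delta^Tu_j+v_{j+1}-v_j\|^2=4a^2.$$
Expand $u_j$ and $v_j$ in the left and right singular vectors of $\delta$, with singular values $\sigma_k$. Then $\zeta=\sum_k\sigma_k\hat u_0^k\hat v_0^k$. Any sequence with $w_n=0$ satisfies
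$$w_0^2\le2\Big(\sum_jw_j^2\Big)^{1/2}\Big(\sum_j(w_{j+1}-w_j)^2\Big)^{1/2}.$$
Applying this to each mode and summing gives
$$\sum_k\sigma_k(\hat u_0^k)^2\le2aY^{1/2},\qquad\sum_k\sigma_k(\hat v_0^k)^2\le v^THv\le CY.$$
Hence $Y=X+2\zeta\le X+CX^{1/4}Y^{3/4}$, and so $X\ge cY$. Finally, $\mathbf u^TA_s\mathbf u=\frac{1+\beta}2X+\frac{1-\beta}2Y$. ∎

## 3 Incomplete factorizations

Fix an ordering of $\Omega$ and a tolerance $\tau(x)$ for each point. Start with the *active matrix* $S=A$, and process each $x$ in turn as follows.

1. For every later $y$ with $0<|S_{xy}|\le\tau(x)$, record $w_{xy}=|S_{xy}|$ and set $S_{xy}=S_{yx}=0$. In MIC, also subtract $w_{xy}$ from $S_{xx}$ and from $S_{yy}$.
2. Set $F_{\cdot x}=S_{\cdot x}/\sqrt{S_{xx}}$. Subtract $F_{\cdot x}F_{\cdot x}^T$ from $S$, and remove row and column $x$.

For IC we have $FF^T=A+R$, where $R\ge0$ has zero diagonal and holds the numbers $w_{xy}$. For MIC,
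$$FF^T=A-D,\qquad D=\sum w_{xy}(e_x-e_y)(e_x-e_y)^T.$$
At every stage the active matrix is a Z-matrix. It is an exact Schur complement of $A+R$ or $A-D$, where only the drops made so far are included. If column $x$ of $F$ has $k_x$ nonzeros, the factorization takes $O(\sum_xk_x^2)$ operations.

### 3.1 Comparison and decay

The first lemma is the monotonicity principle underlying [20].

**Lemma 3.1.** *Let $X\ge Y$ be Z-matrices with $Y_{xx}>0$. Exact elimination of $x$ gives Z-matrices $X'\ge Y'$, and $Y'\le Y$ on the remaining indices. Consequently, IC applied to a positive definite Z-matrix never breaks down, whichever entries are dropped, and its active matrix is entrywise at least the exact Schur complement.*

*Proof.* For $y,z\ne x$ we have $0\le X_{yx}X_{xz}/X_{xx}\le Y_{yx}Y_{xz}/Y_{xx}$. A drop in IC only increases entries, so the last claim follows by induction. ∎

The second lemma uses the conjugation argument of Combes and Thomas [9].

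**Lemma 3.2.** *Let $\widetilde A$ be a symmetric matrix indexed by $\Omega$, let $U\subset\Omega$, and let $\mu,\lambda,\sigma>0$. Suppose that $\sum_{z'\ne z}|\widetilde A_{zz'}|e^{\mu|z-z'|}\le\sigma$ for all $z$. Suppose also that*
$$u^T\widetilde Au-\sum_{z,z'}|\widetilde A_{zz'}|\big(\cosh(\mu|z-z'|)-1\big)u_z^2\ge\lambda\|u\|^2\tag{3.1}$$
*for all $u$ supported in $U$. Then the Schur complement $Y$ obtained by eliminating $U$ satisfies*
$$|Y_{xy}|\le(\sigma+\sigma^2/\lambda)\,e^{-\mu|x-y|}\qquad(x\ne y).$$

*Proof.* Put $\psi_z=\mu|z-y|$ and $W_{zz'}=e^{\psi_z-\psi_{z'}}\widetilde A_{zz'}$. For $u$ supported in $U$, (3.1) and the inequality $2|u_zu_{z'}|\le u_z^2+u_{z'}^2$ give
$$u^TWu=\sum_{z,z'}\widetilde A_{zz'}\cosh(\psi_z-\psi_{z'})u_zu_{z'}\ge\lambda\|u\|^2.$$
Hence $\|W_{UU}^{-1}\|\le1/\lambda$. Schur complements commute with diagonal similarity transformations, so
$$e^{\mu|x-y|}Y_{xy}=W_{xy}-W_{xU}W_{UU}^{-1}W_{Uy}.$$
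Each of $|W_{xy}|$, $\|W_{xU}\|$ and $\|W_{Uy}\|$ is at most $\sigma$. ∎

### 3.2 The unmodified factorization

**Theorem 3.1.** *Apply IC to a diffusion matrix $A$ with a constant tolerance $0<\tau\le1/2$, and put $\Lambda=\log(N/\tau)$. Then $\|A-FF^T\|\le N\tau$. In a nested-grid ordering:*

*(i) for $d=2$, the factor has at most $CN\Lambda^2$ nonzeros and takes at most $CN\Lambda^4$ operations;*

*(ii) for $d=3$, it has at most $CN\Lambda^3$ nonzeros and takes at most $CN\Lambda^6\log N$ operations;*

*(iii) for $d\ge4$, it takes at most $CNn^{2(d-3)}\Lambda^{2d}$ operations.*

*For $d=2,3$ and a uniformly random ordering, it takes at most $CN\Lambda^{4d+1}$ operations with probability at least $1-1/N$.*

*Proof.* The error bound holds because the entries of $R$ lie in $[0,\tau]$.

Let $x$ belong to level $j$, and let $U$ be the set of earlier points. This set is disjoint from $\Omega_{j+1}$. By (2.2) with $l=0$, Lemma 3.2 applies to $A$ with $\mu=c/\ell_j$, $\lambda=c/\ell_j^2$ and $\sigma=3\chi$. Together with Lemma 3.1, it bounds the active column:
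$$|S_{xy}|\le C\ell_j^2e^{-c|x-y|/\ell_j}.$$
A retained entry therefore has $y\in\Omega_j$ and $|x-y|\le C\ell_j\Lambda$. It follows that
$$k_x\le C(\ell_j\Lambda/2^j)^d=C\,2^{jd(d-2)/2}\varrho_j^{d/2}\Lambda^d.$$
Level $j$ has at most $CN2^{-jd}$ columns. Its contributions to the number of nonzeros and to the operation count are thus at most
$$CN2^{jd(d-4)/2}\varrho_j^{d/2}\Lambda^d\qquad\text{and}\qquad CN2^{jd(d-3)}\varrho_j^d\Lambda^{2d}.\tag{3.2}$$
Summing over $j$ proves (i) and (ii). For (iii), sum over the levels with $2^{jd}\le n^2$. At most $Cn^{d-2}$ points remain, and even their dense elimination costs at most $Cn^{3(d-2)}\le CNn^{2(d-3)}$.

For a random ordering, replace $\Omega_j$ by the set of the last $\lceil N2^{-jd}\rceil$ points. Apply the Chernoff bounds for sampling without replacement, and take a union bound over all $j$ and all boxes $Q\subset\Omega$. With probability at least $1-1/N$,
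$$|Q\cap\Omega_j|\le C(2^{-jd}|Q|+\log N),\qquad Q\cap\Omega_j\ne\emptyset\ \text{ whenever }|Q|\ge C2^{jd}\log N.$$
Now use (2.4) on cells of volume comparable to $2^{jd}\log N$, large enough to meet $\Omega_{j+1}$. This gives $\|u\|^2\le C2^{jd}\log^2N\,\mathcal E(u)$ when $u$ vanishes on $\Omega_{j+1}$. If $\Omega$ is too small to contain such cells, only $C\log N$ points remain. In either case the argument above gives $k_x\le C2^{jd(d-2)/2}\Lambda^{2d}$. Summation completes the proof. ∎

**Remark 3.1.** In three dimensions the screening length $2^{3j/2}$ is much larger than the spacing $2^j$, so the bound on the column length grows geometrically with $j$. The work per column grows by a factor of $8$ per level, while the number of columns falls by the same factor. Section 4 shows that no ordering restores this balance when $d\ge4$.

### 3.3 The modified factorization

MIC lowers the pivots, so its entries are not controlled by those of the exact factor. The proof below instead separates old drops from recent ones. Old drops are short compared with the current screening length, so they are a small perturbation in Lemma 3.2. Recent drops may be too long for that, but their off-diagonal parts have a favorable sign.

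Put $q_d=2^{-d(d-2)/2}$, so that $q_2=1$ and $q_3=2^{-3/2}$.

**Theorem 3.2.** *Let $d\in\{2,3\}$ and $0<q<q_d$; for example, $q=1/4$. There is $\tau_0=\tau_0(d,\chi,q)>0$ with the following property. Let $A$ be a diffusion matrix with contrast $\chi$, and let $0<\tau\le\tau_0$. Apply MIC in a nested-grid ordering, with tolerance $\tau q^j$ on level $j$. Then all pivots are positive, and:*

*(i) $0\preceq A-FF^T\preceq\varepsilon E\preceq\varepsilon A$, where $\varepsilon=C\tau\log^{d+2}(1/\tau)\le1/4$;*

*(ii) $F$ has at most $CN\log^d(1/\tau)$ nonzeros;*

*(iii) the factorization takes at most $CN\log^4(1/\tau)$ operations if $d=2$, and at most $CN\log N\,\log^6(N/\tau)$ if $d=3$.*

*Proof.* Assume $\tau\le1/e$, and put
$$\tau_j=\tau q^j,\quad\Lambda_j=\log(1/\tau_j),\quad\mu_j=c_1/\ell_j,\quad r_j=C_1\ell_j\Lambda_j,\quad m_j=(r_j/2^j)^d.$$
The constants $c_1\le1\le C_1$ are specified below. Until the last paragraph of the proof, unnamed constants do not depend on them. Define
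$$\varepsilon_l=\tau_lm_l2^{-ld}r_l^2=C_1^{d+2}\,\tau\,(q/q_d)^l\varrho_l^{1+d/2}\Lambda_l^{d+2}.$$
Since $r_l\ge\ell_l$, we have $\tau_lm_l\le\varepsilon_l/\varrho_l$.

Choose $\theta\in(0,1)$ with $q^{1-\theta}<q_d$, and an integer $b\ge1$ with $2c_1C_12^{-b}\le\theta$. For fixed $C_1$,
$$\eta:=\sum_{l\ge0}\tau_l^{-\theta}\varepsilon_l\longrightarrow0\qquad\text{as }\tau\to0.$$

We prove by induction over the columns that every pivot is positive, and that every retained entry $F_{yx}$ with $x$ on level $j$ satisfies $|x-y|\le r_j$. Suppose that this holds for all columns before $x$. Let $D_l$ be the part of $D$ generated on level $l$, up to and including the drops in column $x$.

*Step 1: the error so far.* A nonzero entry in a pivot column of level $l$ comes either from $A$ or from two retained entries of an earlier column. It therefore joins two points of $\Omega_l$ at distance at most $2r_l$. In particular, each point belongs to at most $Cm_l$ pairs dropped on level $l$. Each such pair has weight at most $\tau_l$, so (2.3) gives
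$$0\preceq D_l\preceq C\varepsilon_lE.\tag{3.3}$$
For small $\eta$ this implies $A-\sum_lD_l\succeq A/2$. Hence the pivot at $x$ is positive. If $x$ is the origin there is nothing more to prove, so let $x$ belong to level $j<J$.

*Step 2: a comparison matrix.* Call level $l$ *old* if $l\le j-b$, and *recent* if $j-b<l\le j$. Define
$$\widetilde A=A-\sum_{l\ \mathrm{old}}D_l-\sum_{l\ \mathrm{recent}}\operatorname{diag}(D_l).$$
We verify the hypotheses of Lemma 3.2 with $\mu=\mu_j$, where $U$ is the set of points before $x$. Let $u$ be supported in $U$. Then $u$ vanishes on $\Omega_{j+1}$, and $u^TAu\ge\mathcal E(u)$. There are four terms to subtract in (3.1).

- By (3.3), the old matrices $D_l$ contribute at most $C\eta\,\mathcal E(u)$.

- By (2.2), a recent diagonal contributes at most
$$C\tau_lm_l\sum_{z\in\Omega_l}u_z^2\le C\varepsilon_l(\ell_j/\ell_l)^2\,\mathcal E(u).$$
The total over the recent levels is at most $C^b\eta\,\mathcal E(u)$.

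- The hyperbolic cosine terms from $A$ contribute at most $\chi\mu_j^2\|u\|^2\le Cc_1^2\,\mathcal E(u)$. We fix $c_1$ so that this is at most $\mathcal E(u)/4$.

- On an old level, $2\mu_jr_l=2c_1C_1(\ell_l/\ell_j)\Lambda_l\le\theta\Lambda_l$. We use $\cosh s-1\le s^2e^s$ and (2.2). The hyperbolic cosine terms from $D_l$ then contribute at most
$$C\tau_lm_l(\mu_jr_l)^2\tau_l^{-\theta}\,2^{-ld}\ell_j^2\,\mathcal E(u)\le C\tau_l^{-\theta}\varepsilon_l\,\mathcal E(u).$$
Their sum is at most $C\eta\,\mathcal E(u)$.

For sufficiently small $\eta$, the left side of (3.1) is therefore at least $\mathcal E(u)/2\ge c\ell_j^{-2}\|u\|^2$. The weighted off-diagonal row sums of $\widetilde A$ are at most $e\chi+C\eta\le3\chi$. Thus $\widetilde A_{UU}$ is positive definite, and the Schur complement $Y$ obtained by eliminating $U$ satisfies
$$|Y_{xy}|\le C_2\ell_j^2e^{-\mu_j|x-y|}.\tag{3.4}$$
Here $C_2$ depends only on $d$ and $\chi$.

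*Step 3: comparison with the computed column.* Follow the algorithm from the start of the first recent level. At each moment, let $X$ be the active matrix minus all diagonal compensations still to be made, up to and including those of column $x$.

Initially, $X$ is a Z-matrix and equals the corresponding Schur complement of $\widetilde A$. A drop increases two off-diagonal entries of $X$ and leaves its diagonal unchanged. When a point is eliminated, no compensation is pending at that point, so the step acts on $X$ as an exact elimination. The pivots of $\widetilde A$ in $U$ are positive by Step 2. By Lemma 3.1, $X$ therefore stays entrywise at least the corresponding Schur complement of $\widetilde A$. On reaching column $x$ we obtain $|S_{xy}|\le|Y_{xy}|$ for $y\ne x$.

If $|x-y|>r_j$, then (3.4) gives $|S_{xy}|\le C_2\ell_j^2\tau_j^{c_1C_1}$. Since $\tau_j\le q^j/e$ and $\ell_j^2\le8^j$, we can fix $C_1$, depending only on $c_1$, $C_2$ and $q$, so that this bound is at most $\tau_j$. The entry is then dropped, and the induction is complete. The constants are chosen in the order $c_1,C_2,C_1,b,\tau_0$.

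Summing (3.3) over $l$ proves (i). A column on level $j$ has at most $Cm_j$ nonzeros, so (3.2) holds with $\Lambda_j$ in place of $\Lambda$. Since $\Lambda_j\le\log(1/\tau)+Cj$, summation proves (ii) and (iii). ∎

**Remark 3.2.** The error in (i) is bounded by the gradient energy alone, however large the diagonal of $A$ may be. This is what gives parameter robustness in Section 5.

## 4 Lower bounds

In this section $F$ is an unmodified IC factor, and the choice of dropped entries is arbitrary. The *pattern* is the set of pairs of distinct points whose entry is retained. All other pairs of distinct points are *missing*.

A *triangle* is a set of three points whose three pairs all lie in the pattern. Let $t(F)$ be the number of triangles. Each triangle accounts for one multiplication that updates a retained entry. Thus $t(F)$ bounds the work of elimination from below, even if all updates outside the pattern are skipped.

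### 4.1 Missing entries

**Lemma 4.1.** *Let $A$ be a positive definite Z-matrix, with IC factorization $FF^T=A+R$.*

*(i) If IC is applied to a principal submatrix $A_{QQ}$ with the induced ordering and pattern, its error matrix $R'$ satisfies $0\le R'\le R_{QQ}$.*

*(ii) Let $T$ be a final segment of the ordering, let $S$ be the exact Schur complement of $A$ onto $T$, and let $\widetilde S=F_{TT}F_{TT}^T$. For every $f\ge0$,*
$$\sum_{x,y\in T\ \mathrm{missing}}|S_{xy}|f_xf_y\le f^T(\widetilde S-S)f.$$
*If $A$ has nonnegative row sums and $f=\mathbf1$, the right side is at most $\mathbf1^TR\mathbf1$.*

*Proof.* (i) By Lemma 3.1 and induction, the active matrix for $A_{QQ}$ is entrywise at least the corresponding block of the active matrix for $A$. Indeed, a pivot outside $Q$ only decreases the latter. The entries dropped from the former are therefore no larger in modulus.

(ii) The matrix $\widetilde S$ is the active matrix on $T$ plus $R_{TT}$, so $\widetilde S\ge S$. For a missing pair, $\widetilde S_{xy}$ is a sum of products of nonpositive numbers, so $\widetilde S_{xy}\ge0$. This proves the first claim.

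For the second claim, let $g$ be the extension of $f=\mathbf1$ that minimizes $g^TAg$. The maximum principle gives $0\le g\le1$. Since $\widetilde S$ is the Schur complement of $A+R$,
$$f^T\widetilde Sf\le g^T(A+R)g\le f^TSf+\mathbf1^TR\mathbf1.\qquad∎$$

**Lemma 4.2.** *Let $\omega\ge0$ be a vector with sum at least $a>0$ and entries at most $a/12$. Suppose that the sum of $\omega(x)\omega(y)$ over the ordered missing pairs is at most $a^2/12$. Then the support of $\omega$ contains at least $(a/\max\omega)^3/12$ triangles.*

*Proof.* Draw three points independently, with probabilities proportional to $\omega$. A given two of them coincide or form a missing pair with probability at most $1/6$. The three points therefore form a triangle with probability at least $1/2$. Each triangle has probability at most $6(\max\omega/a)^3$. ∎

We obtain such vectors from random walks. Suppose that $A$ has nonnegative row sums and that $P=I-A/(4d)\ge0$. Then $P$ defines a symmetric random walk with killing. By the Neumann series, for distinct $x,y\in T$ the number $|S_{xy}|/(4d)$ is the total probability of the paths from $x$ to $y$ whose interior avoids $T$.

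For $z\notin T$, let $\omega_z(x)$ be the probability of some set of paths from $z$, of length at most $s$, that first meet $T$ at their endpoint $x$. Joining two such paths at $z$ gives a path from $x$ to $y$ of length at most $2s$ with a marked interior position. Hence
$$\sum_{z\notin T}\omega_z(x)\omega_z(y)\le2s\,|S_{xy}|\qquad(x\ne y).\tag{4.1}$$

We use three standard estimates for the lazy simple random walk killed on leaving a cube $Q$ of sufficiently large side $\ell$; see [2, 18]. Let $Q'$ be the concentric cube of half the side.

- **(W1)** $P^s(z,x)\le Cs^{-d/2}$ for all $z,x$ and $s\ge1$.
- **(W2)** $P^{\ell^2}(z,z')\ge c_0/|Q'|$ for $z,z'\in Q'$, where $c_0=c_0(d)\in(0,1)$.
- **(W3)** For $d=2$, a walk from $Q'$ reaches a given side of $Q$ within $\ell^2$ steps with probability at least $c$. It first meets that side at any given point with probability at most $C/\ell$.

### 4.2 Arbitrary orderings

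**Theorem 4.1.** *Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{0,\dots,n-1\}^d$. Let $F$ be an unmodified IC factor for any ordering and any pattern, and let $K$ be the spectral condition number of $(FF^T)^{-1}A$.*

*(i) If $d\ge2$ and $F$ has at most $mN$ nonzeros, then $K\ge c(d,m)\,n^2$.*

*(ii) If $d\ge4$, then $N+t(F)\ge cN(n^2/K)^{d-3}$.*

*Proof.* Since $R$ has zero diagonal, the smallest eigenvalue of $A^{-1}FF^T$ is at most $1$. Thus $FF^T\preceq KA$. Let $\Omega'$ be the central cube of half the side. Choose a cutoff $f\ge0$ that equals $1$ on $\Omega'$ and satisfies $f^TAf\le Cn^{d-2}$. Then
$$\sum_{x,y\in\Omega'}R_{xy}\le f^TRf\le CKn^{d-2}.\tag{4.2}$$

(i) In every ordering, exact elimination on an $\ell\times\ell$ grid produces at least $c\ell^2\log\ell$ nonzeros [16]. No cancellation occurs for Z-matrices.

Pack $\Omega'$ with at least $cN/\ell^2$ disjoint two-dimensional squares of side $\ell$. At least half of them contain at most $Cm\ell^2$ pairs of the pattern. Fix $\ell=\ell(d,m)$ so large that the induced factorization on such a square cannot be exact. A square has finitely many orderings and patterns, so its error satisfies $\mathbf1^TR'\mathbf1\ge c(d,m)$. Lemma 4.1(i) and (4.2) now give $c(d,m)N\le CKn^{d-2}$. If $n$ is too small for the packing, the claim follows from $K\ge1$.

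(ii) Let $\ell=\lfloor c_2n/\sqrt K\rfloor$, where $c_2$ is a small constant chosen below. The claim is trivial if $\ell$ is bounded by a constant, so assume that $\ell$ is large. Pack $\Omega'$ with at least $c(n/\ell)^d$ disjoint cubes of side $\ell$. By (4.2) and Lemma 4.1(i), at least half of them satisfy
$$\mathbf1^TR'\mathbf1\le Cc_2^2\ell^{d-2}.\tag{4.3}$$
Fix such a cube $Q$, and work with $A_{QQ}$ and its walk.

For a final segment $T$ of the ordering of $Q$, let $\pi_T(z)$ be the probability that the walk from $z$ meets $T$ by time $\ell^2$. As $T$ grows, the mean of $\pi_T$ over $Q'$ increases from $0$ to $1$. By the symmetry of $P$, adding one point increases it by at most $(\ell^2+1)/|Q'|$. We may therefore choose $T$ so that the mean lies in $[c_0/8,c_0/4]$. At least half of the points $z\in Q'$ then satisfy $\pi_T(z)\le c_0/2$.

For these points, let $\omega_z(x)$ be the probability that the first visit to $T$ occurs at $x$, at a time in $(\ell^2,3\ell^2]$. By (W1), $\omega_z(x)\le C\ell^{2-d}$. By (W2), with probability at least $c_0/2$ the walk avoids $T$ through time $\ell^2$ and is then in $Q'$. Using (W2) again, it meets $T$ during the next $2\ell^2$ steps with conditional probability at least $c_0^2/8$. Thus $\omega_z$ has sum at least $a=c_0^3/16$.

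By (4.1), Lemma 4.1(ii) and (4.3),
$$\sum_z\ \sum_{x,y\ \mathrm{missing}}\omega_z(x)\omega_z(y)\le Cc_2^2\ell^d.$$
The outer sum has at least $c\ell^d$ terms. For small $c_2$, some $\omega_z$ therefore satisfies the hypotheses of Lemma 4.2, and $Q$ contains at least $c\ell^{3(d-2)}$ triangles. Summing over the cubes gives $t(F)\ge cN\ell^{2(d-3)}$. ∎

For bounded $K$, part (ii) matches Theorem 3.1(iii) up to logarithmic factors. To see this, take $\tau=c/(Nn^2)$ in that theorem.

### 4.3 Ordering the interface last

Let $\Gamma$ be row $0$ of the Darcy grid, and let $S$ be the Schur complement of $H$ onto $\Gamma$. The construction in [13, Section 4.2.1] orders $\Gamma$ last and replaces $S$ by $\widetilde S=F_{\Gamma\Gamma}F_{\Gamma\Gamma}^T$.

**Theorem 4.2.** *Let $F$ be any unmodified IC factor of $H$, in any ordering that places $\Gamma$ last. Let $K$ be the spectral condition number of $\widetilde S^{-1}S$. Then*
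$$n+t(F_{\Gamma\Gamma})\ge cn^3/K^2.$$
*In particular, a constant tolerance $0<\tau\le1$ gives $K\ge c\tau n$.*

*Proof.* For $x\in\Gamma$ we have $\widetilde S_{xx}\le H_{xx}\le4$ and $S_{xx}\ge1$. Hence $\widetilde S\preceq4KS$. Take a nonnegative cutoff with bounded $H$-energy that equals $1$ on the middle half of $\Gamma$. By Lemma 4.1(ii), the missing entries of $S$ in that half have total modulus at most $CK$.

Let $\ell=\lfloor c_2n/K\rfloor$ with $c_2$ small. As before, we may assume that $\ell$ is large. Pack the middle half with at least $cn/\ell$ disjoint segments of length $\ell$. In at least half of them, the missing entries have total modulus at most $Cc_2$.

Let $Q$ be the square having such a segment as one side. For $z\in Q'$, let $\omega_z(x)$ be the probability of first reaching $\Gamma$ at $x$, within $\ell^2$ steps and without leaving $Q$. By (W3), $\omega_z$ has sum at least $c$ and entries at most $C/\ell$. Averaging (4.1) over $Q'$ gives a point $z$ with
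$$\sum_{x,y\ \mathrm{missing}}\omega_z(x)\omega_z(y)\le Cc_2.$$
For small $c_2$, Lemma 4.2 yields $c\ell^3$ triangles in the segment. Summing over the segments proves the first claim.

By Lemma 3.1, the active matrices have nonnegative row sums and diagonal entries at most $6$. With tolerance $\tau$, a column therefore retains at most $6/\tau$ off-diagonal entries. Thus $t(F_{\Gamma\Gamma})\le Cn/\tau^2$, which proves the second claim. ∎

## 5 Block preconditioners

We return to the system (2.1). In this section, $X\simeq Y$ means $cY\preceq X\preceq CY$ with absolute constants.

Apply Theorem 3.2 with $d=2$, $\chi=4$, $q=1/4$ and $\tau=\tau_0$ to the three matrices $H$, $H_u$ and $Z=H+\gamma\Pi$. Denote the resulting products $FF^T$ by $M_\phi$, $M_u$ and $M_v$.

### 5.1 Approximations of the Schur complements

Eliminating $\phi$ gives the first Schur complement $S_1=A_s+GH^{-1}G^T$. Its interface term $\gamma^2\Pi H^{-1}\Pi$ is dense on row $0$. We avoid forming it by using a product approximation of the type introduced by Pearson and Wathen [22]:
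$$\widehat S_1=\operatorname{diag}\big(M_u,\ M_vH^{-1}M_v\big).$$
The inverse of the second block is $M_v^{-1}HM_v^{-1}$. Applying it takes one sparse multiplication and four sparse triangular solves.

**Lemma 5.1.** $\widehat S_1\simeq\operatorname{diag}(H_u,H_v)+GH^{-1}G^T$.

*Proof.* Theorem 3.2 gives $M_u\simeq H_u$. Put $\Sigma=H+\gamma^2\Pi H^{-1}\Pi$. The Cauchy–Schwarz inequality gives $0\preceq2\gamma\Pi\preceq\Sigma$, and so
$$\Sigma\preceq ZH^{-1}Z=\Sigma+2\gamma\Pi\preceq2\Sigma.$$
By Theorem 3.2(i), $0\preceq Z-M_v\preceq E/4\preceq H/4$ for every $\gamma$. Therefore
$$\|H^{-1/2}(Z-M_v)v\|\le\tfrac14\|H^{1/2}v\|\le\tfrac14\|H^{-1/2}Zv\|.$$
It follows that $M_vH^{-1}M_v\simeq ZH^{-1}Z\simeq\Sigma$. Since $H\simeq H_v$, the lemma follows. ∎

For the second Schur complement, let $e$ be the constant pressure vector of unit length, and set
$$\widehat S_2=I+(s-1)ee^T,\qquad s=e^TB\widehat S_1^{-1}B^Te.$$
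Here $s>0$, because $B^Te$ is nonzero on the interface.

**Lemma 5.2.** $\widehat S_2\simeq B\widehat S_1^{-1}B^T$.

*Proof.* Write $\|p\|_S^2=p^TB\widehat S_1^{-1}B^Tp$. Since $\|B\mathbf u\|^2\le2Y(\mathbf u)$, Lemma 5.1 gives $\|p\|_S\le C\|p\|$.

Decompose $p=p^\circ+ae$ with $e^Tp^\circ=0$. The inf-sup condition for the MAC scheme on a square with no-slip boundary conditions [25] provides a velocity $\mathbf u$ with
$$v_0=0,\qquad B\mathbf u=p^\circ,\qquad Y(\mathbf u)\le C\|p^\circ\|^2.$$
Here we use that the no-slip energy is $Y$ with $\beta=0$, which dominates $Y$ for every $\beta$. Since $G^T\mathbf u=0$, Lemma 5.1 gives $\|p\|_S\ge c\|p^\circ\|$. Consequently,
$$|a|\sqrt s\le\|p\|_S+\|p^\circ\|_S\le C\|p\|_S.$$
Conversely, $\|p\|_S\le C\|p^\circ\|+|a|\sqrt s$. ∎

### 5.2 Spectral analysis

**Theorem 5.1.** *Let $\mathcal M=\operatorname{diag}(M_\phi,\widehat S_1,\widehat S_2)$. For all $n\ge4$ and all constants $\nu,\kappa,\alpha>0$, the singular values of $\mathcal M^{-1/2}\mathcal K\mathcal M^{-1/2}$ lie in an interval $[c,C]$ with absolute constants. Constructing $\mathcal M$ in factored form and applying $\mathcal M^{-1}$ each take $O(n^2)$ operations. Conjugate gradients for $\mathcal K^T\mathcal M^{-1}\mathcal K$, preconditioned by $\mathcal M$, reduce the error in the $\mathcal M$-norm by a factor $\varepsilon\in(0,1)$ in $O(n^2\log(2/\varepsilon))$ operations.*

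*Proof.* Give the three unknowns the norms defined by $H\simeq M_\phi$, $\widehat S_1$ and $\widehat S_2$. By Lemmas 2.2, 5.1 and 5.2, every block of $\mathcal K$ is uniformly bounded in these norms. For the coupling block, this follows from
$$|\mathbf u^TG\phi|\le\|\phi\|_H\,\|G^T\mathbf u\|_{H^{-1}}.$$

Consider a right-hand side $(g_1,g_2,g_3)$. Eliminating $\phi=H^{-1}(g_1+G^T\mathbf u)$ leaves
$$S_1\mathbf u+B^Tp=g_2-GH^{-1}g_1,\qquad B\mathbf u=g_3.$$
By Lemmas 2.2 and 5.1, $S_1$ is bounded, and it is coercive on the kernel of $B$. By Lemma 5.2, $B$ satisfies the inf-sup condition. Brezzi's theorem [4] therefore bounds $\mathbf u$ and $p$ by the dual norms of the data, with an absolute constant. The same bound then follows for $\phi$. This proves the claim about the singular values.

The cost bounds follow from Theorem 3.2, since computing $s$ requires only one application of $\widehat S_1^{-1}$. Finally, $\mathcal K^T\mathcal M^{-1}\mathcal K\simeq\mathcal M$, so the standard conjugate gradient estimate applies. ∎

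## 6 Concluding remarks

We have determined when incomplete Cholesky factorization is scalable for grid diffusion problems of bounded contrast. Three conclusions stand out. (i) In two and three dimensions, threshold MIC in a nested-grid ordering gives linear fill and a bounded condition number. (ii) For the Laplacian, unmodified IC can give a bounded condition number at nearly linear cost exactly when $d\le3$, and for $d\ge2$ it never does so with linear fill. (iii) For the Stokes–Darcy system, no tolerance makes the unmodified interface-last approximation both mesh-independent and of linear cost. Placing the coupling in a Robin term before factoring achieves both.

The constants in Section 3 depend on the contrast, and we have not tried to make $\tau_0$ practical. Theorem 5.1 concerns an iteration on the normal equations and makes no claim about restarted GMRES. The lower bounds do not cover MIC, whose optimal cost for $d\ge4$ we leave open.
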